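# Non-Stationary Microstructure Noise and Aggregate Liquidity Risk: A Short Proof of the Stable Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Mykland test the stationarity of microstructure noise by comparing realized variances on neighboring blocks. Their main theorem is a stable central limit theorem for this statistic when the noise variance is an Itô process. We give a short, self-contained proof under weaker assumptions. A uniform moment bound reduces the problem to Brownian motion, where one explicit characteristic function yields both normality and stability. The printed statement needs two corrections: the variance constant is $1$ rather than $2/3$, and the bias term must in general be a sum rather than an integral. The same tools give their other four testing theorems, corrected where necessary.

**Keywords**: Microstructure, High-Frequency Tests, Stable Central Limit Theorems, Quadratic Forms, Liquidity

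**JEL classification**: C12, C14, C58

## 1 Introduction

At the highest sampling frequencies, realized variance mostly measures microstructure noise. Computed on short blocks, it tracks the noise variance through the day, and hence the liquidity of the market. Chen and Mykland [2017], henceforth CM, build three stationarity tests on this fact. We regard their Theorem 6, the limit law of the third statistic under non-stationarity, as their main theorem. It has the longest proof, their Theorem 5 is argued by modifying that proof, and their inference on liquidity risk follows from it.

We do two things. *i)* We prove this theorem without a martingale central limit theorem, without computing the bracket of an error martingale, and without CM's assumption that the filtration is Brownian. *ii)* We correct the statement, which is false as printed, and show that both corrections are forced.

### 1.1 Literature review

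Two lines of earlier work are relevant.

The first concerns squared differences of local averages. *i)* Gloter [2000] obtained the factor $2/3$ and mixed normal limits for local means of a diffusion, so the noise-free limit below is not new. *ii)* Mykland and Zhang [2017] write such differences as integrals of tent functions, a representation that CM use and that we use too. *iii)* Jacod et al. [2009] and Stoltenberg et al. [2022] prove stable limit theorems for overlapping windows. The latter is the closest general result to our Proposition 1. It allows arrays of semimartingales, and it takes convergence of the random bracket as a hypothesis.

The second concerns methods for stable convergence. The usual route, which CM follow, is to identify the limiting bracket of the error martingale and show that its covariations with the driving martingales vanish [Rootzén, 1980; Jacod, 1997]. We combine two other known devices. One is to freeze random weights on a fixed partition, as in Corcuera et al. [2014]. The other is to diagonalize a Gaussian quadratic form; the asymptotic independence this produces is an elementary case of Peccati and Tudor [2005]. Our contribution is to arrange the problem so that these two devices suffice. Under the null we also use the cumulant argument of Janson [1988].

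### 1.2 Structure of this paper

Section 2 gives the model and Section 3 the main theorem. Section 4 treats the other testing theorems, Section 5 treats liquidity risk, and Section 6 concludes. The proofs are in the Appendix, where subsections 7.1–7.3 contain the entire proof of the main theorem. They use only textbook stochastic calculus and moment inequalities.

## 2 The model and assumptions

### 2.1 Model setup

We observe $Y_t=Z_t+\epsilon_t$ at times $0=t_0<\dots<t_n\le T$. The latent $\sigma$-field $\mathcal F^{(0)}$ carries a filtration, the process $Z$ and the sampling times. Write $E_0=E(\,\cdot\mid\mathcal F^{(0)})$. Then $E_0\epsilon_t=0$, and we set
$$g_t=E_0\epsilon_t^2,\qquad h_t=E_0\epsilon_t^4 .$$

We write $S_n\xrightarrow{\mathcal L-s}\mathcal{MN}(0,V)$ if
$$E[\Xi\exp(\mathrm i wS_n)]\to E[\Xi\exp(-w^2V/2)]$$
for every real $w$ and every bounded random variable $\Xi$.

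### 2.2 Observational notation

Put $\Delta_jY=Y_{t_j}-Y_{t_{j-1}}$, and abbreviate $\epsilon_{t_j},g_{t_j},h_{t_j}$ to $\epsilon_j,g_j,h_j$. For a block size $K=K_n$, let $r=\lfloor n/K\rfloor$ and $\mathcal S_i=\{(i-1)K+1,\dots,iK\}$. The local estimates of the noise variance are
$$\hat g_i=\frac1{2K}\sum_{j\in\mathcal S_i}(\Delta_jY)^2,\qquad i=1,\dots,r .$$
For a vector $x$, $|x|$ is the Euclidean norm and $(\nabla x)_i=x_{i+1}-x_i$.

### 2.3 Assumptions

**Assumption 1. Latent semimartingale.** $Z$ is a semimartingale with arbitrary jumps. The sampling times are independent of it, and their mesh tends to zero. We use only the consequence $\sum_j(\Delta_jZ)^2=O_p(1)$.

**Assumption 2. Conditionally independent noise.** Given $\mathcal F^{(0)}$, the $\epsilon_j$ are independent. For each $p$, $\sup_{t\le T}E_0|\epsilon_t|^p<\infty$ almost surely.

**Assumption 3. Regular sampling.** $t_j=jT/n$.

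**Assumption 4. Itô noise variance.** We have
$$g_t=g_0+\int_0^t\mu_u\,du+\int_0^t\gamma_u\,dB_u,$$
where $B$ is a Brownian motion of the latent filtration, $\mu$ is progressive with $\int_0^T\mu_t^2dt<\infty$, and $\gamma$ is a semimartingale.

These hold in the setting of CM's Theorem 6, with $\gamma$ equal to their $\sigma^{(g)}$. The moment condition is the pathwise form of their Assumption 6, since price and volatility have bounded paths on $[0,T]$.

## 3 The third test under the alternative

CM's third statistic is $\overline U=(K^2/n)\,|\nabla\hat g|^2$.

**Theorem 1 ($\overline U$ under the alternative).** *Suppose Assumptions 1–4 hold, $K^2/n\to\infty$ and $K/n\to0$. Let $\beta_n=2K^{-2}\sum_{j=1}^nh_j$. Then*
$$\sqrt{\frac nK}\left(\frac n{K^2}\overline U-\frac23\int_0^T\gamma_t^2\,dt-\beta_n\right)\xrightarrow{\mathcal L-s}\mathcal{MN}\left(0,\;T\int_0^T\gamma_t^4\,dt\right).\tag{1}$$
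*One may replace $\beta_n$ by CM's centering $\frac{2n}{K^2T}\int_0^Th_t\,dt$ if and only if*
$$\frac1n\sum_{j=1}^nh_j-\frac1T\int_0^Th_t\,dt=o_p(K^{5/2}n^{-3/2}).\tag{2}$$
*This holds if $K/n^{3/5}\to\infty$, or if $h$ is a semimartingale, or if $h$ has $\frac14$-Hölder paths.*

CM also require $K/n^{2/3}\to0$ and a non-vanishing $\gamma$. Neither is needed.

**Remark 1 (the variance).** CM state the variance $\frac23T\int\gamma^4$, which contradicts (1). In their subsection 11.7, the cross term (III) in the expansion of a square lacks its factor $2$. Its contribution to the variance is therefore $4/9$ rather than $1/9$, and the total is $5/9+4/9=1$.

As an independent check, the normalized differences of block means of a Brownian motion have variance $2/3$ and lag-one covariance $1/6$. Their squares thus have long-run variance $2\{(2/3)^2+2(1/6)^2\}=1$.

**Remark 2 (the centering).** CM impose no regularity on $h$, and then (2) can fail. Take $T=1$, $g_t=2+\arctan B_t$ and $\epsilon_t=\sqrt{g_t}\,\zeta_t$. Let the $\zeta_t$ be independent of each other and of $\mathcal F^{(0)}$, standard normal for rational $t$ and random signs otherwise. Then $h=3g^2$ at every sampling time, while $h=g^2$ almost everywhere. So (2) fails for $K=\lfloor n^{0.55}\rfloor$.

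## 4 The remaining testing theorems

Nothing in this section is needed for Theorem 1.

### 4.1 The second test under the alternative

For a window of $s=s_n$ blocks and $1\le i\le r-s+1$, set
$$(Ax)_i=\frac1s\sum_{a=0}^{s-1}x_{i+a},\qquad (Lx)_i=x_i+x_{i+s-1}-2(Ax)_i .$$
CM's local contrasts and their second statistic are
$$D=\sqrt K\Big(L+\frac2KA\Big)\hat g,\qquad U=\frac{|D|^2}{r-s+1}.$$
The block indices in their display (22) are inconsistent. We follow their verbal definition, which uses $s$ consecutive blocks.

**Theorem 2 ($U$ under the alternative).** *In the setting of Theorem 1, let $s\to\infty$, $sK/n\to0$ and $s^{2/5}K/n^{3/5}\to\infty$. Then*
$$\sqrt{\frac n{sK}}\left(\frac n{sK^2}U-\frac{(s-2)^2}{3s^2}\int_0^T\gamma_t^2\,dt\right)\xrightarrow{\mathcal L-s}\mathcal{MN}\left(0,\frac{8T}{105}\int_0^T\gamma_t^4\,dt\right).$$

**Remark 3.** CM's Theorem 5 asserts the faster rate $\sqrt{n/K}$. Its two additional centering terms are $o_p(\sqrt{sK/n})$, so Theorem 2 rules that rate out.

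### 4.2 The three tests under the null

Under stationarity, $g_t\equiv g$ and $h_t\equiv h$. Define $\hat g_{\rm first}$, $\hat g_{\rm last}$ and $\hat g_{\rm all}$ like $\hat g_i$, using the first $K$, the last $K$ and all $n$ increments. Put
$$D^*=\sqrt K\Big(\hat g_{\rm first}+\hat g_{\rm last}-2(1-K^{-1})\hat g_{\rm all}\Big),\qquad \hat H=\frac1n\sum_j(\Delta_jY)^4-6\hat g_{\rm all}^2 .$$

**Theorem 3 (the tests under the null).** *Suppose Assumptions 1–2 hold, the noise is stationary, $K\to\infty$ and $K/n\to0$. On the event $\{h>0\}$, each of the following converges in law to $N(0,1)$:*

1. *$D^*/\sqrt{\hat H}$;*
2. *$\sqrt{n/K}\,(\overline U-\hat H)/(\sqrt3\hat H)$, if $K^3/n\to\infty$;*
3. *$\sqrt{n/K}\,\big(U-(1-2/s)\hat H\big)/(\sqrt3\hat H)$, if $K^3/n\to\infty$, $s\to\infty$ and $sK/n\to0$.*

**Remark 4.** Part 1 is CM's Theorem 2. Parts 2 and 3 correct their Theorems 4 and 3, respectively.

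- Their centering has a sign misprint, and it omits the factor $1-2/s$.
- Their Theorem 4 omits the condition $K^3/n\to\infty$, which removes a bias of order $\sqrt{n/K^3}$.
- The asymptotic variance is $12h^2$. They use $24(h^2-hg^2+g^4)=18h^2+6(h-2g^2)^2$, which is larger. This agrees with the conservative behavior in their simulations.

## 5 Measuring aggregate liquidity risks

CM measure aggregate liquidity risk by $[g,g]_T=\int_0^T\gamma_t^2dt$. If $K/n^{3/5}\to\infty$, then $\sqrt{n/K}\,\beta_n\to0$. Theorem 1 then gives their Corollary 4, with the constant $9/4$ in place of $3/2$.

**Corollary 1.** *Under Assumptions 1–4, if $K/n^{3/5}\to\infty$ and $K/n\to0$, then*
$$\sqrt{\frac nK}\left(\frac{3n}{2K^2}\overline U-[g,g]_T\right)\xrightarrow{\mathcal L-s}\mathcal{MN}\left(0,\frac{9T}4\int_0^T\gamma_t^4\,dt\right).$$

## 6 Conclusion

The normalized error in Theorem 1 is a quadratic function of $\gamma$ that is continuous uniformly in $n$. It is therefore enough to treat step processes, and for these the limit is a Gaussian computation. The noise and the latent price, including its jumps, are handled by elementary moment bounds. We have not revisited CM's preliminary results on two-scale volatility estimation or their regression analysis.

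## 7 Appendix

Below, $C$ is a constant and $M$ is a finite $\mathcal F^{(0)}$-measurable variable. Neither depends on $n$, and both may change from line to line. By the conditional Markov inequality, $E_0|x_n|=O_p(a_n)$ implies $x_n=O_p(a_n)$.

### 7.1 Sums of squared local integrals

For each $n$, let $\phi_1,\phi_2,\dots$ be finitely many deterministic Borel functions on $[0,T]$. Set $k(u,t)=\sum_i\phi_i(u)\phi_i(t)$, and let $\ell=\ell_n\to0$.

**Proposition 1.** *Suppose Assumption 4 holds, and that for some constants $c_n$ and $v$:*

- *(W1) each $\phi_i$ vanishes outside an interval of length $2\ell$, and $k(t,t)\le1$;*
- *(W2) $\sup_{t\le T}\big|\int_0^t(k(u,u)-c_n)\,du\big|=o(\sqrt\ell)$;*
- *(W3) $\frac2\ell\iint_{J\times J}k^2\to v|J|$ for every interval $J\subset[0,T]$.*

*Then*
$$S_n:=\ell^{-1/2}\left(\sum_i\Big(\int\phi_i\,dg\Big)^2-c_n\int_0^T\gamma_t^2dt\right)\xrightarrow{\mathcal L-s}\mathcal{MN}\left(0,v\int_0^T\gamma_t^4dt\right).$$

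*Proof.* By (W1), $|k|\le1$, and $k(u,t)=0$ when $|u-t|>2\ell$. Write $\|a\|_p^p=E\int_0^T|a_t|^pdt$.

We may assume that $\|\mu\|_2$ and $\|\gamma\|_4$ are finite. Indeed, set both processes to zero once $\int_0^t(\mu^2+\gamma^4)$ reaches a large level. This changes nothing outside an event of arbitrarily small probability.

Define
$$I_n(a,b)=\frac2{\sqrt\ell}\int_0^T\Big(\int_0^tk(u,t)a_u\,dB_u\Big)b_t\,dB_t,\qquad R_n(b)=\frac2{\sqrt\ell}\sum_i\int\phi_i\gamma\,dB\int\phi_ib\,dt .$$
Itô's formula, applied to each $(\int\phi_i\gamma\,dB)^2$, gives
$$S_n=I_n(\gamma,\gamma)+R_n(\mu)+\frac1{\sqrt\ell}\sum_i\Big(\int\phi_i\mu\,dt\Big)^2+\int_0^T\gamma_t^2\,dF_n(t),\tag{3}$$
where $F_n(t)=\ell^{-1/2}\int_0^t(k(u,u)-c_n)\,du$.

*Step 1: only the first term of (3) matters.* The last term equals $F_n(T)\gamma_T^2-\int F_n\,d(\gamma^2)$. It tends to zero in probability, because $\gamma^2$ is a semimartingale and $F_n\to0$ uniformly.

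By Cauchy–Schwarz and (W1), $\sum_i(\int\phi_ib\,dt)^2\le2\ell\int b^2dt$. This disposes of the third term. With the Itô isometry it also gives
$$E|R_n(b)|\le C\|\gamma\|_2\|b\|_2$$
for every measurable $b$, adapted or not. If $b=\xi1_J$, with $\xi$ a bounded random variable and $J$ an interval, then
$$R_n(b)=\frac{2\xi}{\sqrt\ell}\int_0^T\Big(\int_Jk(u,t)\,du\Big)\gamma_t\,dB_t .$$
This is $O(\sqrt\ell)$ in $L^2$, since the inner integral is at most $4\ell$ in absolute value. Such $b$ span a dense subspace of $L^2(\Omega\times[0,T])$, so $R_n(\mu)\to0$ in $L^1$.

*Step 2: reduction to step processes.* The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
$$\int_0^TE\Big(\int_0^tk(u,t)a_u\,dB_u\Big)^4dt\le C\ell\int_0^T\!\!\int_{(t-2\ell)_+}^tEa_u^4\,du\,dt\le C\ell^2\|a\|_4^4 .$$
By the Itô isometry and Cauchy–Schwarz, uniformly in $n$,
$$E\,I_n(a,b)^2\le C\|a\|_4^2\|b\|_4^2 .$$
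Bounded adapted step processes are $\|\cdot\|_4$-dense among progressive processes. As such a process $a$ tends to $\gamma$, bilinearity shows that $I_n(a,a)\to I_n(\gamma,\gamma)$ in $L^2$, uniformly in $n$. Also $\int a^4\to\int\gamma^4$ in $L^1$. It therefore suffices to prove
$$I_n(a,a)\xrightarrow{\mathcal L-s}\mathcal{MN}\Big(0,v\int_0^T a_t^4\,dt\Big)\quad\text{for }a=\sum_p\xi_p1_{J_p}.\tag{4}$$
Here the $J_p$ are finitely many fixed consecutive intervals, and $\xi_p$ is bounded and measurable at the left endpoint of $J_p$.

For such $a$ we have $I_n(a,a)=\sum_{p\le q}\xi_p\xi_qI_n(1_{J_p},1_{J_q})$. If $p<q$, then
$$E\,I_n(1_{J_p},1_{J_q})^2=\frac4\ell\iint_{J_p\times J_q}k^2\le C\ell .$$
Hence $I_n(a,a)=\sum_p\xi_p^2G_p+o_p(1)$, where $G_p=I_n(1_{J_p},1_{J_p})$.

*Step 3: the Gaussian computation.* Fix real numbers $w_p$ and a function $f\in L^2[0,T]$. The kernel
$$\ell^{-1/2}\sum_pw_p\,k\,1_{J_p\times J_p}$$
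is symmetric and of finite rank. Write it as $\sum_\alpha\lambda_\alpha f_\alpha\otimes f_\alpha$ with orthonormal $f_\alpha$. After adding a term with $\lambda_\alpha=0$ if necessary, we have $f=\sum_\alpha y_\alpha f_\alpha$.

The variables $\zeta_\alpha=\int f_\alpha\,dB$ are independent standard normals, and Itô's formula gives $\sum_pw_pG_p=\sum_\alpha\lambda_\alpha(\zeta_\alpha^2-1)$. Therefore
$$E\exp\Big(\mathrm i\int f\,dB+\mathrm i\sum_pw_pG_p\Big)=\prod_\alpha\frac{\exp(-\mathrm i\lambda_\alpha)}{\sqrt{1-2\mathrm i\lambda_\alpha}}\exp\Big(-\frac{y_\alpha^2}{2(1-2\mathrm i\lambda_\alpha)}\Big).\tag{5}$$

Every row of the kernel has $L^1$ norm at most $C\sqrt\ell$, so $\max_\alpha|\lambda_\alpha|\le C\sqrt\ell\to0$. By (W3), $2\sum_\alpha\lambda_\alpha^2\to V:=v\sum_pw_p^2|J_p|$. The fraction in (5) equals $\exp(-\lambda_\alpha^2+O(|\lambda_\alpha|^3))$, and $\sum_\alpha y_\alpha^2=\int f^2$. So (5) converges to $\exp(-V/2-\frac12\int f^2)$. In other words,
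$$E\Big[\Xi\exp\Big(\mathrm i\sum_pw_pG_p\Big)\Big]\to E[\Xi]\exp(-V/2)\tag{6}$$
for $\Xi=\exp(\mathrm i\int f\,dB)$.

These variables span a dense subspace of $L^2(\sigma(B))$. By conditioning on $B$, (6) extends to every bounded $\Xi$. Thus the $G_p$ converge, jointly with any fixed random vector, to independent $N(0,v|J_p|)$ variables that are independent of that vector. Taking the vector to consist of $\Xi$ and the $\xi_p$ proves (4). ∎

### 7.2 The local estimates

Write $\hat g=\bar g+e+\rho$, where
$$\bar g_i=\frac1{2K}\sum_{j\in\mathcal S_i}(g_{j-1}+g_j),\qquad e_i=\frac1{2K}\sum_{j\in\mathcal S_i}(\Delta_j\epsilon)^2-\bar g_i .$$

**Lemma 1.** *Under Assumptions 1–2:*

*(a) Given $\mathcal F^{(0)}$, the $e_i$ are centered and 1-dependent, with $E_0|e_i|^p\le M_pK^{-p/2}$ for $p\ge2$. In particular, $E_0\langle x,e\rangle^2\le M|x|^2/K$ for every $\mathcal F^{(0)}$-measurable $x$.*

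*(b) $K^2E_0e_i^2=\sum_{j\in\mathcal S_i}\big(h_j-\frac12(\Delta_jg)^2\big)+O(M)$, and $K^2E_0e_ie_{i+1}=O(M)$.*

*(c) $|\rho|=O_p(1/K)$.*

*Proof.* (a) The variable $e_i$ involves only $\epsilon_{(i-1)K},\dots,\epsilon_{iK}$. Split its centered summands by the parity of $j$. Each half is a sum of conditionally independent variables, to which the Marcinkiewicz–Zygmund inequality applies.

(b) With a prime indicating that the two end terms are halved,
$$Ke_i={\sum_{j=(i-1)K}^{iK}}{}'\,(\epsilon_j^2-g_j)-\sum_{j\in\mathcal S_i}\epsilon_{j-1}\epsilon_j .$$
Distinct terms of these two types are conditionally orthogonal, and neighboring blocks share just one term. This gives the second claim, and also
$$K^2E_0e_i^2=\sum_{j\in\mathcal S_i}(h_j-g_j^2+g_{j-1}g_j)+O(M).$$
Now use $g_{j-1}g_j-g_j^2=-\frac12(\Delta_jg)^2-\frac12\Delta_j(g^2)$, whose last term telescopes.

(c) Let $q_i=\sum_{j\in\mathcal S_i}(\Delta_jZ)^2$. Then $2K\rho_i=q_i+2\sum_{j\in\mathcal S_i}\Delta_jZ\,\Delta_j\epsilon$, so $E_0(2K\rho_i)^2\le q_i^2+Mq_i$. Sum over $i$ and use $\sum_iq_i=O_p(1)$. ∎

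### 7.3 Proof of Theorem 1

*The signal.* Let $\delta=KT/n$. Writing each $g_{j+K}-g_j$ as an integral of $dg$ gives
$$(\nabla\bar g)_i=\int\phi_i\,dg,\qquad 1\le i\le r-1 .$$
Here $\phi_i$ equals $x_l=(l-\frac12)/K$ on the $l$-th sampling interval of block $i$, equals $1-x_l$ on the $l$-th sampling interval of block $i+1$, and vanishes elsewhere. Since $K^{-1}\sum_lx_l=\frac12$ and $K^{-1}\sum_lx_l^2=\frac13-\frac1{12K^2}$,
$$\int\phi_i^2=\delta\Big(\frac23-\frac1{6K^2}\Big),\qquad\int\phi_i\phi_{i+1}=\delta\Big(\frac16+\frac1{12K^2}\Big).$$

We apply Proposition 1 with $\ell=\delta$, $c_n=2/3$ and $v=1$. Condition (W1) is clear. On each of the blocks $2,\dots,r-1$, the integral of $k(t,t)$ equals $\int\phi_1^2$. So the supremum in (W2) is $O(\delta+K^{-2})=o(\sqrt\delta)$. Finally,
$$\frac2\delta\iint_{J\times J}k^2=\frac2\delta\sum_{i,j}\Big(\int_J\phi_i\phi_j\Big)^2\to2\Big(\frac49+\frac2{36}\Big)|J|=|J| .$$
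As $n/K=T/\delta$, we obtain
$$\sqrt{\frac nK}\Big(|\nabla\bar g|^2-\frac23\int_0^T\gamma_t^2dt\Big)\xrightarrow{\mathcal L-s}\mathcal{MN}\Big(0,T\int_0^T\gamma_t^4dt\Big).\tag{7}$$
In particular, $|\nabla\bar g|=O_p(1)$.

*The noise.* Note that $r=o(K)$. Lemma 1 gives four estimates.

- By (a), $\langle\nabla\bar g,\nabla e\rangle=\langle\nabla^\top\nabla\bar g,e\rangle=O_p(K^{-1/2})$.
- By (a), $|\nabla e|^2$ is a sum of 2-dependent terms, with conditional variance at most $Mr/K^2\le M/K$.
- By (b) and $\sum_j(\Delta_jg)^2=O_p(1)$, we have $E_0|\nabla e|^2=\beta_n+O_p((r+K)/K^2)$. The term $K$ accounts for the end blocks and the unused observations.
- Since $\beta_n\le Mn/K^2\to0$, it follows that $|\nabla(\bar g+e)|=O_p(1)$. By (c), adding $\rho$ changes its square by $O_p(1/K)$.

Together these give
$$\frac n{K^2}\overline U=|\nabla\hat g|^2=|\nabla\bar g|^2+\beta_n+O_p(K^{-1/2}).$$
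Since $\sqrt{n/K}\,K^{-1/2}=\sqrt n/K\to0$, (1) follows from (7).

*The centering.* After multiplication by $\sqrt{n/K}$, the two centerings differ by $2n^{3/2}K^{-5/2}$ times the left side of (2). This proves the equivalence.

The left side of (2) is always $O_p(1)$, which suffices when $K/n^{3/5}\to\infty$. It is $O_p(n^{-1/4})$ for $\frac14$-Hölder $h$. For a semimartingale $h$, it equals $T^{-1}\sum_j\int_{t_{j-1}}^{t_j}(t-t_{j-1})\,dh_t=O_p(1/n)$. Both bounds suffice, because $K^2/n\to\infty$. ∎

### 7.4 Proof of Theorem 2

Summation by parts gives $s^{-1/2}(L\bar g)_i=\int\psi_i\,dg$, where
$$\psi_i=s^{-1/2}\sum_{a=1}^{s-1}\Big(\frac{2a}s-1\Big)\phi_{i+a-1}.$$
We apply Proposition 1 to the $\psi_i$, with $\ell=s\delta$. Each $\psi_i$ is supported on $s$ consecutive blocks and is bounded by $s^{-1/2}$, so (W1) holds.

On each sampling interval, $\sqrt s\,\psi_i$ is the midpoint value of a piecewise linear function. That function goes from $0$ to $-(1-2/s)$ on the first block, rises to $1-2/s$ over the next $s-2$ blocks, and returns to $0$ on the last. Hence $\int\psi_i^2=\delta(c_n+O(K^{-2}))$ with $c_n=(1-2/s)^2/3$. This is also the integral of $k(t,t)$ over each block, apart from $O(s)$ blocks at the ends. So the supremum in (W2) is $O(\ell+K^{-2})=o(\sqrt\ell)$.

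For $|i-j|\le s$ we have $\int\psi_i\psi_j=\delta\{\kappa(|i-j|/s)+O(1/s)\}$, where
$$\kappa(u)=\int_0^{1-u}(2x-1)(2x+2u-1)\,dx=\frac13-u+\frac23u^3 .$$
Thus (W3) holds with $v=4\int_0^1\kappa^2=8/105$. This proves the asserted limit with $s^{-1}|L\bar g|^2$ in place of $nU/(sK^2)$.

The operator norms of $A$ and $L$ are at most $1$ and $4$. Lemma 1 gives
$$\langle L\bar g,Le\rangle=O_p(\sqrt{s/K}),\qquad|Le|^2=O_p(r/K),\qquad\Big|L\rho+\frac2KA\hat g\Big|=O_p(\sqrt r/K).$$
Also $nU/(sK^2)=(1+O(s/r))\,|D|^2/(sK)$. Therefore
$$\frac n{sK^2}U=\frac1s|L\bar g|^2+O_p\Big(\frac1{\sqrt{sK}}+\frac r{sK}+\frac sr\Big).$$
Under the stated conditions, each error term is $o_p(\sqrt{s/r})$. ∎

### 7.5 Proof of Theorem 3

We work conditionally on $\mathcal F^{(0)}$ and use the following fact. Let $x_1,\dots,x_N$ be centered, with uniformly bounded moments of each order and a dependency graph of bounded degree. A joint cumulant vanishes unless its indices form a connected set, and there are $O(N)$ such $p$-tuples. So the $p$-th cumulant of $N^{-1/2}\sum x_i$ is $O(N^{1-p/2})$. If the variance converges, the method of moments gives a normal limit.

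*The normalizer.* Lemma 1, applied to one block of size $n$, gives $\hat g_{\rm all}=g+O_p(n^{-1/2})$. By Cauchy–Schwarz,
$$\Big|\sum_j(\Delta_jY)^4-\sum_j(\Delta_j\epsilon)^4\Big|\le C\sum_j\big(|\Delta_jZ||\Delta_j\epsilon|^3+|\Delta_jZ|^4\big)=O_p(\sqrt n).$$
The $(\Delta_j\epsilon)^4$ are 1-dependent with mean $2h+6g^2$. Hence $\hat H=2h+O_p(n^{-1/2})$.

*Part 1.* Lemma 1 gives $D^*=\sqrt K(e_{\rm first}+e_{\rm last})+o_p(1)$, and the variance of the leading term tends to $2h$. The cumulant fact gives the limit $N(0,2h)$.

*Parts 2 and 3.* Now $\sqrt r/K\to0$. Let $m=\sqrt K\,e$. By Lemma 1(b), its covariance matrix is $\Sigma=hI+O(M/K)$ in operator norm. By the counting argument above, its fourth joint cumulants are $O(M/K)$, and they vanish unless the indices are within distance $3$ of each other. For a symmetric matrix $G$ with Frobenius norm $\|G\|_F$, it follows that
$$\operatorname{Var}_0(m^\top Gm)=2\operatorname{tr}(G\Sigma G\Sigma)+O(M/K)\|G\|_F^2=\big(2h^2+O(M/K)\big)\|G\|_F^2.\tag{8}$$
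If $G$ has bounded operator norm, then also $E_0\,m^\top Gm=h\operatorname{tr}G+O(Mr/K)$.

Let $P$ be either $\nabla$ or $L+2A$. Each row of $P$ has two nonzero entries, equal to $\pm1$, and $\|P^\top P\|_F^2=(6+o(1))r$. The summands of $|Pm|^2$ have a dependency graph of bounded degree. Hence
$$r^{-1/2}\big(|Pm|^2-h\operatorname{tr}P^\top P\big)\to N(0,12h^2).\tag{9}$$
For $P=L+2A$ we have $\|L^\top L-P^\top P\|_F\le C\|A\|_F\le C\sqrt{r/s}$. By (8), the limit (9) therefore holds for $L$ as well. The traces are
$$\operatorname{tr}\nabla^\top\nabla=2(r-1),\qquad\operatorname{tr}L^\top L=2(1-2/s)(r-s+1).$$

Finally, Lemma 1 shows that, up to vectors of norm $o_p(1)$,
$$\sqrt K\,\nabla\hat g=\nabla m,\qquad D=Lm+2gK^{-1/2}\mathbf 1 .$$
Here $|\nabla m|$ and $|Lm|$ are $O_p(\sqrt r)$. The constant vector has squared norm $O_p(r/K)$, and its inner product with $Lm$ is $O_p(\sqrt{r/K})$. So
$$\frac nK\overline U=|\nabla m|^2+o_p(\sqrt r),\qquad(r-s+1)U=|Lm|^2+o_p(\sqrt r).$$
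Combining these with (9) and $\hat H=2h+O_p(n^{-1/2})$ proves both parts. ∎
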